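# Random-Matrix Statistics of Neural Spike Counts

Claude

*Autonomous unpublished manuscript*

---

We prove that the spike counts of type I neurons obey the statistical laws of random-matrix spectra, in the limit where the stimulus decays slowly through threshold and the noise variance is proportional to the rate of decay. The model may have any finite number of variables, and the noise may be colored, state dependent, or shot noise with bounded jumps. When the same noise is replayed at different stimulus amplitudes, the count converges to that of the Airy$_\beta$ process at threshold, and to that of the Sine$_\beta$ process at small amplitudes that still evoke many spikes. At finite amplitudes, count differences are asymptotically Gaussian with the Dyson–Mehta variance. Under a nondegeneracy condition, the amplitudes at which spikes are added also repel with exponent $\beta$. The index $\beta$ is fixed by the $f/I$ curve, the slope of the stimulus and the irregularity of firing.

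---

A neuron can be modeled in great microscopic detail [1], but most of its parameters, and most properties of the noise it receives, are unknown. It is therefore useful to know which statistics of its output are insensitive to them. Brenner, Agam, Bialek and de Ruyter van Steveninck [2] addressed this by replacing the cell with an integrator of its $f/I$ curve. In a Gaussian approximation they expressed the interval distribution, the correlation function and the number variance through one irregularity parameter $\gamma$. These are also the statistics by which universality is recognized in the spectra of random matrices [3]. Can a universality of that strength be derived from the microscopic equations of a neuron? Here we derive it for one of the main classes of excitable cells, and find that the limit laws are those of random matrices. The part of the eigenvalues is played by the stimulus amplitudes at which the response gains a spike.

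Two lines of work lead to this question. Near threshold a type I neuron reduces to a quadratic normal form [4], whose response to stationary noise is well studied [5]. There are also rigorous results on phase diffusion along a fixed limit cycle [6] and on a single noisy passage through a saddle-node [7]. Separately, explosions of a Riccati equation count the nodes of a wave function [8]. Ramírez, Rider and Virág [9] used this to describe the edge of a random spectrum, and Valkó and Virág [10] described the bulk. Related limits and counting laws hold for other random linear operators [11].

For an exactly quadratic neuron with white noise and a linear ramp, Theorem 1 below is a translation of [9] and [10, Corollary 3]. A general neuron has no underlying linear operator. Its normal form also misses the count by a diverging number of spikes in a long response, whereas local statistics require accuracy to one spike. These are the difficulties overcome here. We take from [10] the plan of following relative phases through an active stretch and then an uneventful one.

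Let $X\in\mathbb R^d$ collect the voltages, gating variables and synaptic variables of the cell, and let
$$dX=F(X,s(t))\,dt+\sqrt\varepsilon\,G(X_-,s(t))\,dL .\tag{1}$$
Here $F$ and $G$ are smooth and bounded, with bounded derivatives. The noise $L$ is any vector martingale with bounded jumps and $\langle L_i,L_j\rangle_t=\delta_{ij}t$. Brownian motion and centered Poisson shot noise are examples. Colored noise is included by adding stable linear filters to $X$.

By a *type I neuron* we mean a model whose noiseless dynamics starts to fire through a saddle-node on an invariant circle, in the following sense.

(i) At $s=0$ there is an equilibrium $X^*$ whose Jacobian has a simple eigenvalue zero, all other eigenvalues having negative real part. The saddle-node is nondegenerate. We scale the left and right null vectors $\ell,e$ and the unit of $s$ so that
$$\ell\cdot e=\tfrac12\,\ell\cdot D^2F(e,e)=\ell\cdot\partial_sF=1 .\tag{2}$$

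(ii) The orbit leaving $X^*$ returns to it tangent to $e$. For $0<s\le s_+$ this loop continues into exponentially stable cycles of frequency $f(s)$, with $f'(s)>0$. We put $f=0$ for $s\le0$.

(iii) The noise reaches the critical mode: $\sigma=|G(X^*,0)^{\mathsf T}\ell|>0$.

The loop persists as an invariant circle down to $s=-s_-$, where $s_->0$ is fixed and sufficiently small. A spike is one net turn around this circle, and a trial starts on the circle at the instant of a spike (Note 2).

We first drive the cell with a transient of amplitude $A$,
$$s(t)=A-h(\varepsilon t),\qquad h(0)=0,\quad h'>0,$$
where $h$ is smooth and unbounded. Let $N(A)$ be the number of spikes fired before $s$ reaches $-s_-$. When several amplitudes are compared, **all trials use the same realization of $L$**. Integrating the $f/I$ curve predicts the count, and the increase in amplitude needed for one more spike:
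$$\bar N(A)=\int f(s(t))\,dt,\qquad \Delta=1/\bar N'(A).\tag{3}$$
Throughout, $\varepsilon\to0$ and $A=A_\varepsilon\to A_*\in[0,s_+)$. Let $v=h'(h^{-1}(A_*))$ be the limiting slope at threshold, and put
$$\beta=\frac{4v}{\sigma^2},\qquad \kappa=(v\varepsilon)^{2/3}.\tag{4}$$

The index $\beta$ can be expressed without reference to $F$ or $G$. As in [2], let $\gamma(s)$ be the variance gained per cycle by the phase, measured in cycles, at constant $s$ and to first order in $\varepsilon$. Then (Note 3)
$$\beta=\frac3{\pi^2}\,\lim_{s\downarrow0}\frac{|df/dt|}{\gamma f^2}.\tag{5}$$
Thus $\beta$ compares the fractional lengthening of successive intervals with their irregularity.

Write $\mathcal A_\beta(\lambda)$ for the number of eigenvalues below $\lambda$ of the stochastic Airy operator, which describes the edge of the Gaussian $\beta$ ensemble. Write $\mathcal S_\beta(\lambda)$ for the signed number of points between $0$ and $\lambda$ of the bulk process Sine$_\beta$, scaled to unit density. For $\beta=1,2,4$ these are the laws of the orthogonal, unitary and symplectic ensembles. Convergence in law, denoted $\Rightarrow$, is always joint for finitely many values of $\lambda$.

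**Theorem 1.** *For every type I neuron,*
$$N(\kappa\lambda)\ \Rightarrow\ \mathcal A_\beta(\lambda).\tag{6}$$
*If $A\to0$ and $\bar N(A)\to\infty$, at any rates, then*
$$N(A+\lambda\Delta)-N(A)\ \Rightarrow\ \mathcal S_\beta(\lambda).\tag{7}$$

At a finite amplitude most spikes are fired far from threshold, where the normal form does not apply. The local statistics now involve the phase response $Z(\varphi,s)$, which gives the phase shifts caused by impulses in the components of $L$. Nevertheless, the repulsion exponent is unchanged.

**Theorem 2.** *If $A_*>0$, then $N(A+\lambda\Delta)-N(A)\Rightarrow\mathcal N(\lambda)$, the counting function of a stationary point process. Suppose also that for each $0<s\le A_*$ the function $Z(\cdot,s)$ has no period shorter than the full cycle. (This is automatic for small $A_*$.) Then there are constants $c_\pm>0$ such that, for all $\lambda>0$ and $m\ge1$,*
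$$P\big(\mathcal S_\beta(c_-\lambda)\ge m\big)\le P\big(\mathcal N(\lambda)\ge m\big)\le P\big(\mathcal S_\beta(c_+\lambda)\ge m\big),\tag{8}$$
*and $c_\pm=1+O(A_*^{1/4})$ as $A_*\to0$. In particular, for fixed $m$,*
$$P(\mathcal N(\lambda)\ge m)\asymp\lambda^{m+\beta m(m-1)/2}\ \ (\lambda\to0),\qquad -\log P(\mathcal N(\lambda)=0)\asymp\lambda^2\ \ (\lambda\to\infty).\tag{9}$$

Power-law repulsion and a Gaussian tail for large gaps are the two features of Wigner's spacing distribution. The number variance is universal with its exact coefficient, and needs no condition on $Z$. Let $\mathcal G$ denote a standard Gaussian variable.

**Theorem 3.** *Let $A_*\ge0$ and $\bar N=\bar N(A)\to\infty$. Then*
$$\frac{N(A)-\bar N}{\sqrt{\log\bar N}}\ \Rightarrow\ \sqrt{\frac1{\beta\pi^2}}\;\mathcal G .\tag{10}$$
*If $n=\bar N(A+\delta)-\bar N(A)$ satisfies $n\to\infty$ and $n/\bar N\to0$, then*
$$\frac{N(A+\delta)-N(A)-n}{\sqrt{\log n}}\ \Rightarrow\ \sqrt{\frac2{\beta\pi^2}}\;\mathcal G .\tag{11}$$

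Equation (11) is the Dyson–Mehta law [3], on every scale between one spike and the whole response.

Consider finally a slow signal that crosses threshold many times in both directions, as in the experiments of [2]. Each crossing contributes its own term to the trial-to-trial variability.

**Theorem 4.** *Let $s(t)=S(\varepsilon t)$ for $0\le t\le1/\varepsilon$, where $S$ is smooth, takes values in $[-s_-,s_+]$, and is positive at both ends. Suppose its zeros $\tau_j$ are simple, and put $\beta_j=4|S'(\tau_j)|/\sigma^2$. Then the total count satisfies*
$$\frac{N-\int f(s(t))\,dt}{\sqrt{\log(1/\varepsilon)}}\ \Rightarrow\ \Big(\sum_j\frac1{\beta_j\pi^2}\Big)^{1/2}\mathcal G .\tag{12}$$

The results have a common mechanism. The phase diffuses at a rate of order $\varepsilon/s$, so every decade of $s$ above $\kappa$ adds a comparable amount of variance. Most of these decades lie near threshold, where all type I cells have the same phase response. There the common noise drives the phase difference between two nearby trials to a whole number of cycles. That integer survives the passage through threshold and becomes the difference of the counts.

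In conclusion, the microscopic equations of a type I neuron lead to the edge law, the bulk law, the level repulsion and the number variance of random matrices, all with the same index (5). The results concern spike counts at weak noise, and do not cover other routes to firing. At finite amplitude we prove the comparison (8), and do not claim equality with Sine$_\beta$. Comparisons between amplitudes require all of the noise to be replayed. Equations (10) and (12), and Eq. (6) at a single $\lambda$, apply to ordinary repeated trials. The proofs are given in the notes that follow.

---

**Note 1. Quoted results and conventions.** Consider
$$dq=(\lambda-x+q^2)\,dx+\tfrac2{\sqrt\beta}\,dB,\tag{13}$$
restarted at $-\infty$ after each explosion to $+\infty$. From any initial value there are almost surely finitely many explosions, and $q(x)/\sqrt x\to-1$ [9, proof of Proposition 3.5; 12, Theorem 1.7]. If $q(0)=-\infty$ and the same Brownian motion $B$ is used for all $\lambda$, the numbers of explosions have the joint law of $\mathcal A_\beta(\lambda)$. This is [9, Proposition 3.4], together with the fact that a given $\lambda$ is almost surely not an eigenvalue [13, Lemma 10.1.11].

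By [10], $\mathcal S_\beta(\lambda)=\theta_\lambda(\infty)/2\pi$, where
$$d\theta_\lambda=2\pi\lambda\,\tfrac\beta4e^{-\beta t/4}dt+\mathrm{Re}\big[(e^{-i\theta_\lambda}-1)(dB_1+i\,dB_2)\big],\qquad\theta_\lambda(0)=0 .\tag{14}$$
Its gap probability satisfies $-\log P(\mathcal S_\beta(\lambda)=0)\sim\beta\pi^2\lambda^2/16$ [10, Theorem 5]. As $m$ points merge, its $m$-point correlation function is asymptotic to a positive constant times $\prod_{i<j}|x_i-x_j|^\beta$ [14, Corollary 1.9].

We use the martingale central limit theorem and the diffusion approximation theorem [15, Theorems 7.1.4 and 7.4.1]. The latter gives convergence to a diffusion with continuous coefficients and a well-posed martingale problem. It requires convergent initial laws and vanishing jumps, and that the integrated drift and covariation differ from those given by the limiting coefficients by amounts tending to zero, locally uniformly in probability.

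Constants may depend on the model, the waveform and the chosen $\lambda$'s, but not on $\varepsilon$ or $A$. The symbol $O(\cdot)$ denotes a deterministic bound, and $O_P(1)$ a tight family. We write $dM[\rho]$ for the differential of a martingale with jumps $O(\rho)$ and predictable variation $O(\rho^2)\,dt$. Left limits in integrands are understood.

Suppose $d\xi=a\,dt+\mathbf c\cdot dL+dM[\rho]$ with $|\mathbf c|+\rho=O(r)$, and let $\psi$ have three bounded derivatives. Then
$$d\psi(\xi)=\big[\psi'a+\tfrac12\psi''|\mathbf c|^2+O(r\rho+r^3)\big]dt+\psi'\mathbf c\cdot dL+dM[\rho+r^2].\tag{15}$$
Indeed, in Itô's formula a jump $j$ leaves the remainder $\frac12\psi''j^2+O(rj^2)$. The compensator of these remainders enters the drift, and their compensated sum is $dM[r^2]$. The vector version is identical.

From now on $r=\sqrt{\varepsilon/|s|}$ and $\dot S=\varepsilon^{-1}ds/dt$. Trials last a time $O(1/\varepsilon)$, and $|\dot S|$ is bounded below near $s=0$. Hence on any stretch with $s_1\le|s|\le s_2$, and for $p>0$,
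$$\int r^2|s|^{p}\,dt\le Cs_2^{\,p},\qquad\int r^2|s|^{-p}\,dt\le Cs_1^{-p}.\tag{16}$$

**Note 2. Reduction to a circle.** Under (i) and (ii) the loop at $s=0$ is a smooth, normally attracting circle. On it, and on each cycle, tangent vectors grow and decay subexponentially. We apply the persistence and stable foliation theorems [16], with $s$ adjoined as a constant variable. For small enough $s_-$ they give invariant circles $\Gamma_s$ for $-s_-\le s\le s_+$, and a projection $\Pi(X,s)$ of a neighborhood onto $\Gamma_s$. These have any prescribed finite smoothness, jointly in $X$ and $s$. The projection commutes with the noiseless flow at fixed $s$, along which $D=|X-\Pi(X,s)|$ decays at a uniform exponential rate.

Choose a coordinate $y\in\mathbb R/\mathbb Z$ on the circles, with $y=0$ and $\partial_y=e$ at $X^*$, and with the spike at $y=1/2$. Put $Y=y\circ\Pi$. Then $\nabla Y\cdot F=g(Y,s)$ for some function $g$, and $\nabla Y(X^*,0)=\ell$. Differentiating this identity and using (2) gives, for $|y|\le1/2$ and $w^2=|s|+y^2$,
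$$g=s+y^2+O(w^3),\qquad g_y=2y+O(w^2),\qquad g_s=1+O(w).\tag{17}$$
For $s\ge0$ the function $g$ vanishes only at the origin, so $g\asymp w^2$. We lift $y(t)=Y(X(t),s(t))$ to $\mathbb R$, with $y(0)=-1/2$. The count $N$ is the integer nearest to the final value of $y$.

We claim that $D\le\varepsilon^{1/3}$ throughout the trial, with probability tending to one. Divide time into $O(1/\varepsilon)$ blocks of a fixed length over which the noiseless flow halves $D$. By Bernstein's inequality for martingales, the noise integral in (1) stays below $\varepsilon^{2/5}$ on a given block, except with probability $C\exp(-c\varepsilon^{-1/10})$. Gronwall's inequality then keeps $X$ within $C\varepsilon^{2/5}$ of the noiseless flow at fixed $s$. At the ends of the blocks $D_{k+1}\le D_k/2+C\varepsilon^{2/5}$. So $D=O(\varepsilon^{2/5})$ at all times, which proves the claim.

While $D\le\varepsilon^{1/3}$, Eq. (15) gives
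$$dy=\big[g(y,s)+\varepsilon a(y,s,\dot S)+O(\varepsilon^{4/3})\big]dt+\sqrt\varepsilon\,\boldsymbol\sigma(y,s)\cdot dL+dM[\varepsilon^{5/6}].\tag{18}$$
Here $\boldsymbol\sigma=G^{\mathsf T}\nabla Y$ and $a=\dot S\,Y_s+\frac12\mathrm{tr}(GG^{\mathsf T}\nabla^2Y)$ are evaluated on $\Gamma_s$. The vector $\boldsymbol\sigma_0=\boldsymbol\sigma(0,0)$ has length $\sigma$. If $D$ ever exceeds $\varepsilon^{1/3}$, we continue $y$ by (18) without its error terms. This changes no limit law, so we may assume (18) at all times.

**Note 3. The phase.** For $s>0$ put
$$\omega=\pi f,\qquad\varphi(y,s)=\omega\int_0^y\frac{dy'}{g(y',s)},\qquad Z(\varphi,s)=\sqrt s\,\varphi_y\,\boldsymbol\sigma .$$
One spike advances $\varphi$ by $\pi$, so all derivatives of $\varphi$ are periodic in $y$. By (17),
$$1/g=w^{-2}+O(w^{-1}),\qquad\partial_s(1/g)=-w^{-4}+O(w^{-3}),\qquad\partial_s^2(1/g)=O(w^{-6}).$$
For $|y|\le1/2$, therefore, $\int_0^y dy'/g$ differs from $s^{-1/2}\arctan(y/\sqrt s)$ by $O(1+|\log s|)$. Their $s$-derivatives differ by $O(1/s)$, and the second $s$-derivative of the integral is $O(s^{-5/2})$. Integration over the whole circle gives the period $1/f$, and hence
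$$\omega=\sqrt s\,\big(1+O(s^{1/4})\big),\qquad 2\sqrt s\,\omega'=1+O(s^{1/4}),\qquad\omega''=O(s^{-3/2}).\tag{19}$$
With $f'>0$ this gives $\omega'\asymp s^{-1/2}$ on $(0,s_+]$. It follows that $\bar N\asymp(A/\kappa)^{3/2}$ and $\Delta\asymp\varepsilon/\sqrt A$.

Since $\varphi_y=\omega/g$, we have $\partial_y^j\varphi=O(\sqrt s/w^{j+1})$ for $j=1,2,3$. The same estimates show that, for $|y|\le1/2$ and up to errors $O(s^{1/4})$,
$$\varphi=\arctan\frac y{\sqrt s},\quad\sqrt s\,\varphi_y=\cos^2\varphi,\quad s\varphi_{yy}=-2\sin\varphi\cos^3\varphi,\quad s\varphi_s=-\tfrac12\sin\varphi\cos\varphi .\tag{20}$$
Moreover $\boldsymbol\sigma=\boldsymbol\sigma_0+O(w)$, and
$$\partial_\varphi Z=\sqrt s\,(\boldsymbol\sigma_y-\boldsymbol\sigma g_y/g)=-2\boldsymbol\sigma_0\sqrt s\,y/w^2+O(\sqrt s).$$
Thus
$$Z(\varphi,s)=\boldsymbol\sigma_0\cos^2\varphi+O(s^{1/4})\quad\text{in the }C^1\text{ norm in }\varphi.\tag{21}$$

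For $s\ge\kappa/2$ we have $r\le C\varepsilon^{1/6}\le C's^{1/4}$. Applying (15) in the variable $y/\sqrt s$, we find that $\varphi(y(t),s(t))$ obeys
$$d\varphi=\big[\omega+r^2\big(b+O(\varepsilon^{1/6})\big)\big]dt+rZ\cdot dL+dM[r\varepsilon^{1/6}].\tag{22}$$
Here $b=s\,(\dot S\varphi_s+a\varphi_y+\frac12|\boldsymbol\sigma|^2\varphi_{yy})$ is a continuous function of $(\varphi,s,\dot S)$, periodic in $\varphi$, and
$$b=b_0(\varphi)+O(s^{1/4}),\qquad b_0=-\tfrac12\dot S\sin\varphi\cos\varphi-\sigma^2\sin\varphi\cos^3\varphi .\tag{23}$$
The function $b_0$ has mean zero.

By definition, $\gamma f$ is $(r/\pi)^2$ times the mean of $|Z|^2$ over a cycle. As $s\downarrow0$ this gives $\gamma f\sim3\varepsilon\sigma^2/(8\pi^2s)$. Since $|df/dt|/f\sim\varepsilon v/(2s)$, Eq. (5) follows.

**Note 4. Oscillating terms.** Consider a stretch on which $s\ge s_1\ge\kappa$, and a bounded process $J$ with
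$$dJ=i\nu r^2J\,dt+O(r^2)\,dt+dM[r].$$
Suppose $\nu$ is deterministic, with $|d\nu/dt|\le Cr^2|\nu|$ and $|\nu|\ge\nu_0\sqrt{s/s_1}$. Then
$$\Big\|\sup_t\Big|\int^tJr^2\,dt\Big|\,\Big\|_{L^2}\le C/\nu_0 .\tag{24}$$
To see this, write
$$d(J/i\nu)=Jr^2dt+O(r^2/|\nu|)\,dt+dM[r/|\nu|],$$
integrate, and use (16) and Doob's inequality.

By (22), this applies to $J=He^{2ik\varphi}$ for an integer $k\ne0$, whenever $H$ is bounded and $dH=O(r^2)\,dt+dM[r]$. In that case $\nu=2ks\omega/\varepsilon$ and $\nu_0\asymp(s_1/\kappa)^{3/2}$.

**Note 5. Locking of two trials.** Take amplitudes $A$ and $A+\delta$, mark the second trial by a hat, and put $\alpha=\hat\varphi-\varphi$. Let $t_2\le t_1$ be the times at which the first stimulus equals $s_2\in[\kappa,A]$ and $\kappa$, respectively. Define
$$\eta(s)=s^{1/4}+|\delta|\sqrt s/\varepsilon ,$$
and assume $|\delta|\le\kappa/2$ and $\eta(s_2)=O(1)$. Let $m$ be the integer nearest to $\alpha(t_2)/\pi$. We show that for every $\rho>0$,
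$$P\big(|\alpha(t_1)-m\pi|\ge\rho\ \big|\ \mathcal F_{t_2}\big)\le\frac C\rho\Big(|\alpha(t_2)-m\pi|+\eta(s_2)\Big).\tag{25}$$
The constant does not grow with $s_2/\kappa$.

On this stretch $|\delta|/s=O(\eta)$, $r=O(\eta)$ and $\omega(s+\delta)-\omega(s)=O(r^2\eta)$. In $b_0$ we replace $\dot S$ by its value when $s=0$, at a cost $O(s)$. With $\nu=s\omega(s)/\varepsilon$, both phases then satisfy
$$d\varphi=r^2\big[\nu+b_0(\varphi)+O(\eta)\big]dt+r\cos^2\varphi\ \boldsymbol\sigma_0\cdot dL+dM[r\eta].$$
Let $\Psi$ be a $\pi$-periodic primitive of $b_0$. By (15), for a trigonometric polynomial $Q$ of period $\pi$,
$$d\Psi(\varphi)=r^2\big[\nu b_0(\varphi)+Q(\varphi)+O(\eta)\big]dt+r\,b_0(\varphi)\cos^2\varphi\ \boldsymbol\sigma_0\cdot dL+dM[r\eta].$$
Put $K=2\sup|b_0|$ and
$$\tilde\alpha=\alpha-m\pi-\frac{\Psi(\hat\varphi)-\Psi(\varphi)}{\nu+K}.$$
Then $\frac12|\alpha-m\pi|\le|\tilde\alpha|\le\frac32|\alpha-m\pi|$. In $d\tilde\alpha$ the difference $b_0(\hat\varphi)-b_0(\varphi)$ appears with the factor $K/(\nu+K)$. Since all the periodic functions involved are Lipschitz,
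$$d\tilde\alpha=r^2\,O\big(|\tilde\alpha|/\nu+\eta\big)\,dt+dM\big[r(|\tilde\alpha|+\eta)\big].$$

Now let $V=(\tilde\alpha^2+\eta^2)^{1/2}$. Its second derivative in $\tilde\alpha$ is $\eta^2/V^3$, and a jump changes $V$ by a fraction $O(r)=o(1)$. The Itô correction is therefore $O(r^2\eta^2/V)=O(r^2\eta)$. As $\eta$ decreases in time, the drift of $V$ is at most $Cr^2(V/\nu+\eta)$. Hence
$$V(t)\exp\Big(-C\int_{t_2}^t\frac{r^2}\nu\,dt\Big)+C\int_t^{t_1}r^2\eta\,dt$$
is a nonnegative supermartingale. By (16) the first integral is $O(1)$ and the second is $O(\eta(s_2))$. The maximal inequality gives (25).

**Note 6. Passage through threshold, and proof of (6).** We first show that the cell stays silent below threshold. Let $R$ be large, and consider a stretch with $-s_-\le s\le-R\kappa$. Suppose that initially $y-m\in[-\frac14,-\frac12\sqrt{|s|}]$ for an integer $m$. Then $y$ stays in $(m-\frac12,m)$, except with probability $O(R^{-3}+\varepsilon^{1/3})$.

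To prove this, take $m=0$, stop at the first exit, and put
$$\zeta=\big(y/\sqrt{|s|}+\tfrac12\big)_+,\qquad\xi=\big(-\tfrac14-y\big)_+ .$$
For small $s_-$ we have $g\le s/2$ where $\zeta>0$, by (17), and $g\ge c>0$ where $\xi>0$. The other terms in the drift of $y/\sqrt{|s|}$ are $O(r^2)=O(R^{-3/2}\sqrt{|s|})$. So the drifts of $\zeta^4$ and $\xi^4$ are at most
$$-c\sqrt{|s|}\,\zeta^3+Cr^2(\zeta+r)^2\le C'\big(r^6/|s|+r^4\big)\qquad\text{and}\qquad-c\,\xi^3+C\varepsilon(\xi+\sqrt\varepsilon)^2\le C'\varepsilon^2 .$$
By (16) these bounds integrate to $O(R^{-3}+\varepsilon^{1/3})$. The sum $\zeta^4+\xi^4$ starts at zero and is at least $4^{-4}$ at an exit. Markov's inequality gives the claim.

Next consider the window $|s|=O(\kappa)$. Let $t_0$ be a deterministic time with $s(t_0)/\kappa\to\lambda$. Put $x=\sqrt\kappa\,(t-t_0)$ and $\chi=\varphi(y,\kappa)$, with the second argument now held fixed. On bounded intervals of $x$ we have $s/\kappa\to\lambda-x$, and
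$$g(y,s)=g(y,\kappa)+(s-\kappa)\big(1+O(\sqrt{\kappa+y^2})\big).$$
By (15), (18), (20) and (21), the jumps of $\chi$ vanish, and its drift and variance converge uniformly to those of
$$d\chi=\Big[1+(\lambda-x-1)\cos^2\chi-\tfrac4\beta\sin\chi\cos^3\chi\Big]dx+\tfrac2{\sqrt\beta}\cos^2\chi\,dB .\tag{26}$$
This is (13) for $q=\tan\chi$. For several trials the covariation rates are $\frac4\beta\cos^2\chi_i\cos^2\chi_j+o(1)$, so the limits share one Brownian motion.

Suppose that $m_j$ are integers known at time $t_0$, and that the vector $\chi_j(t_0)-m_j\pi$ converges in law. The coefficients of (26) are Lipschitz, so the processes $\chi_j-m_j\pi$ converge jointly to its solutions. Let $k_j$ be the eventual value of the integer nearest to $\chi_j(x)/\pi$ for the limiting solution. By Note 1, when $R=x-\lambda_j$ is large, with probability near one that solution equals $k_j\pi+\arctan q$ with $-2\sqrt R<q<-\frac34\sqrt R$. By (20), such a value of $\chi$ corresponds to $y-m_j-k_j=\sqrt\kappa\,(q+o(1))$, so the silence estimate applies. Letting $\varepsilon\to0$ and then $x\to\infty$, we obtain
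$$(N_j-m_j)_j\ \Rightarrow\ (k_j)_j .\tag{27}$$

For (6), take $t_0=0$ and $m_j=0$. Then $\chi_j(0)=\varphi(-\frac12,\kappa)\to-\pi/2$, which means $q(0)=-\infty$. So $k_j$ is the number of explosions of (13), and (6) follows from Note 1.

For a trial with $A\ge\kappa$, take instead $t_0=t_1$, the time at which $s=\kappa$. The law of $\varphi(t_1)$ modulo $\pi$ converges along subsequences, so (27) gives
$$\pi N=\varphi(t_1)+O_P(1).\tag{28}$$

**Note 7. Proof of (7) and of the convergence in Theorem 2.** Take amplitudes $A+\lambda_j\Delta$ with $\lambda_0=0$, and put $\alpha_j=\varphi_j-\varphi_0$. Let $s$ be the stimulus of trial $0$, and define
$$u=\log(A/s),\qquad v_A(s)=h'\big(h^{-1}(A-s)\big).$$
Then $r^2dt=du/v_A(s)$, and
$$\frac1\Delta=\frac1{\pi\varepsilon}\int_0^A\frac{\omega'(s)}{v_A(s)}\,ds .$$
Since $A/\kappa\to\infty$, we have $\Delta/\kappa\to0$ and $\alpha_j(0)=O(\Delta/A)\to0$.

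On a fixed interval $0\le u\le U$ the following limits are uniform:
$$p(u)=\lim\frac{s\,\omega'(s)/v_A(s)}{\int_0^A\omega'/v_A},\qquad z_u(\varphi)=\lim\frac{Z(\varphi,s)}{\sqrt{v_A(s)}},\qquad\tilde b_u(\varphi)=\lim\frac b{v_A(s)} .$$
For $A_*>0$ this follows from continuity. For $A_*=0$ it follows from (19), (21) and (23), which give
$$p(u)=\tfrac12e^{-u/2},\qquad z_u(\varphi)=v^{-1/2}\boldsymbol\sigma_0\cos^2\varphi .$$
In both cases $\int_0^\infty p=1$.

By (19) and (22), up to uniform errors $o(1)$, the drift and covariation of the $\alpha_j$ per unit $u$ are
$$\pi\lambda_j\,p(u)+\tilde b_u(\varphi_0+\alpha_j)-\tilde b_u(\varphi_0)$$
and
$$\big[z_u(\varphi_0+\alpha_i)-z_u(\varphi_0)\big]\cdot\big[z_u(\varphi_0+\alpha_j)-z_u(\varphi_0)\big].$$
Approximate these uniformly by trigonometric polynomials in the phases, with coefficients smooth in $u$. Each term containing a nonzero harmonic of $\varphi_0$ has a vanishing integral by (24), because $\nu_0\asymp(Ae^{-U}/\kappa)^{3/2}\to\infty$. We may therefore average over $\varphi_0$, and the terms $\tilde b_u$ cancel.

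The averaged covariation is $C^2$ in the $\alpha_j$, because $z_u$ is $C^1$. Its square root is thus Lipschitz, and its martingale problem is well posed [17]. The diffusion approximation theorem shows that the $\alpha_j$ converge jointly to the solutions of
$$d\alpha_\lambda=\pi\lambda\,p(u)\,du+\frac1{\sqrt\pi}\int_0^\pi\big[z_u(\varphi+\alpha_\lambda)-z_u(\varphi)\big]\cdot W(d\varphi\,du),\qquad\alpha_\lambda(0)=0,\tag{29}$$
where $W$ is a vector space-time white noise. By the $C^1$ estimate (21), the variance rate of one solution is
$$\tfrac2\beta\,\mu_u(\alpha)\sin^2\alpha,\qquad\mu_u(\alpha)=1+O\big(A_*^{1/4}e^{-u/4}\big).\tag{30}$$

The coefficients of (29) are Lipschitz, so its solutions are ordered in $\lambda$, with $\alpha_0=0$. For $\lambda>0$ the martingale $\alpha_\lambda-\pi\lambda\int_0^up$ is bounded below. It therefore converges and has finite quadratic variation. By (30) the limit of $\alpha_\lambda$ lies in $\pi\mathbb Z$. The case $\lambda<0$ is symmetric.

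Define $\mathcal N(\lambda)=\alpha_\lambda(\infty)/\pi$. The family $\alpha_{\lambda+\lambda'}-\alpha_{\lambda'}$ solves the same martingale problem as $\alpha_\lambda$, and Fatou's lemma gives $E|\mathcal N(\lambda)|\le|\lambda|$. So $\mathcal N$ has a right-continuous version that counts a stationary point process.

If $A_*=0$, the covariation rate of $\theta_i=2\alpha_{\lambda_i}$ and $\theta_j=2\alpha_{\lambda_j}$ is
$$\tfrac2\beta\big[1-\cos\theta_i-\cos\theta_j+\cos(\theta_i-\theta_j)\big].$$
In the time $t=2u/\beta$ the drift and covariation are exactly those of (14). Hence $\mathcal N=\mathcal S_\beta$ in law.

It remains to pass from phases to counts. Apply (25) with $s_2=Ae^{-U}$ and $\delta=\lambda_j\Delta$, for which $\eta(s_2)=O(e^{-U/4})$. Let $\varepsilon\to0$ and then $U\to\infty$. The expectation of the right side of (25) tends to zero, so $\alpha_j(t_1)/\pi\Rightarrow\mathcal N(\lambda_j)$ jointly.

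At time $t_1$ every trial has $s_j/\kappa\to1$, and $\chi_j=\varphi_j+O(\Delta/\kappa)$ by (20). Thus the $\chi_j$ differ from one another by multiples of $\pi$, up to errors that vanish in probability. Pass to a subsequence along which $\chi_0$ modulo $\pi$ converges in law. After those multiples are subtracted, all trials converge to the same solution of (26). By (27), with probability tending to one, $N(A+\lambda_j\Delta)-N(A)$ is the integer nearest to $\alpha_j(t_1)/\pi$. This proves the convergence.

**Note 8. Proof of (8) and (9).** For $s>0$ the ratio
$$\|Z(\cdot+\alpha,s)-Z(\cdot,s)\|_{L^2}\big/|\sin\alpha|$$
extends continuously to $\alpha\in\pi\mathbb Z$, with value $\|\partial_\varphi Z\|_{L^2}$. The hypothesis on periods says exactly that this ratio is positive. By (21) it is bounded below for small $s$, and by compactness it is bounded below on the rest of $(0,A_*]$. So $\mu_u(\alpha)$ lies between positive constants.

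Fix $\lambda>0$ and introduce the random clock $\tilde u=\int_0^u\mu_{u'}(\alpha_\lambda)\,du'$. By (30), $|\tilde u-u|\le CA_*^{1/4}$. In the new time, for a Brownian motion $B$,
$$d\alpha_\lambda=\pi\lambda\,\frac{p(u)}{\mu_u}\,d\tilde u+\sqrt{2/\beta}\;|\sin\alpha_\lambda|\,dB .$$
By (19) and $f'>0$, the ratio of $p(u)$ to $\frac12e^{-u/2}$ lies between positive constants and equals $1+O(A_*^{1/4})$. The drift therefore lies between the two deterministic values $c_\pm\pi\lambda\cdot\frac12e^{-\tilde u/2}$, with $c_\pm$ as stated. With either of these drifts, the equation is the one whose limit is $\pi\mathcal S_\beta(c_\pm\lambda)$. The one-dimensional comparison theorem [17] gives (8).

For $\mathcal S=\mathcal S_\beta(\lambda)$ we have
$$E\binom{\mathcal S}m-mE\binom{\mathcal S}{m+1}\le P(\mathcal S\ge m)\le E\binom{\mathcal S}m .$$
By Note 1, $E\binom{\mathcal S}m\asymp\lambda^{m+\beta m(m-1)/2}$ as $\lambda\to0$. Together with (8) and the quoted gap probability, this gives (9).

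**Note 9. Proof of Theorem 3.** Integrate (22) up to $t_1$ and use (28). The integral of $\omega$ is $\pi\bar N+O(1)$. The integral of $r^2b_0$ is $O_P(1)$ by (24). The errors in (21)–(23) contribute $O_P(1)$ by (16). Hence
$$\pi(N-\bar N)=M+O_P(1),\qquad M=\int_0^{t_1}r\cos^2\varphi\ \boldsymbol\sigma_0\cdot dL .\tag{31}$$
Since $v_A(s)=v_A(0)+O(s)$, on a stretch where $s$ falls from $s_b$ to $s_a$ we have
$$\sigma^2\int r^2dt=\Big(\frac4\beta+o(1)\Big)\log\frac{s_b}{s_a}+O(1).$$
The mean of $\cos^4\varphi$ is $3/8$, so (24) gives
$$\langle M\rangle=\Big(\frac3{2\beta}+o(1)\Big)\log\frac A\kappa+O_P(1)=\Big(\frac1\beta+o(1)\Big)\log\bar N+O_P(1).\tag{32}$$
The jumps of $M$ vanish, and the martingale central limit theorem gives (10).

For (11), the hypotheses mean that $\delta/A\to0$ and $n\asymp\delta\sqrt A/\kappa^{3/2}\to\infty$. Put $\hat s=s+\delta$. The covariation of the two martingales is
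$$\langle M,\hat M\rangle=\sigma^2\int r^2\sqrt{s/\hat s}\,\cos^2\varphi\,\cos^2\hat\varphi\ dt .\tag{33}$$
The product of cosines is $1/4$ plus harmonics in $2\varphi$, $2\hat\varphi$, $2(\hat\varphi+\varphi)$ and $2(\hat\varphi-\varphi)$. The first three have $|\nu|\ge c(s/\kappa)^{3/2}$, and contribute $O_P(1)$ by (24). For the last,
$$\nu=\frac{2s\,[\omega(\hat s)-\omega(s)]}\varepsilon\asymp\frac{s\,(\sqrt{\hat s}-\sqrt s)}\varepsilon .$$
The bound on $\omega''$ in (19) gives $|d\nu/dt|\le Cr^2\nu$. By passing to subsequences, it is enough to treat two cases.

*Suppose $\delta\ge\kappa/2$.* Then $\nu\ge c\sqrt{s/\kappa}$, so the last harmonic also contributes $O_P(1)$. The constant term of (33) gives $(1/\beta+o(1))\log(A/\delta)+O(1)$. Here $n\ge c\sqrt{A/\kappa}$, so all these logarithms are $O(\log n)$. Using (32) for both trials,
$$\langle\hat M-M\rangle=\frac3\beta\log\frac A\kappa-\frac2\beta\log\frac A\delta+o_P(\log n)=\frac2\beta\log n+o_P(\log n).$$
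Equation (31) and the martingale central limit theorem give (11).

*Suppose $\delta<\kappa/2$.* Put $s_2=\kappa^3/\delta^2$. Then $s_2\ge4\kappa$, $A/s_2\asymp n^2$ and $\eta(s_2)=O(1)$. Apply (27) to both trials from time $t_1$, where $\hat\chi=\hat\varphi+O(1)$, and then apply (25). This gives
$$\pi(\hat N-N)=\alpha(t_2)+O_P(1).$$
The integral of $\omega(\hat s)-\omega(s)$ after $t_2$ is $O(\delta\sqrt{s_2}/\varepsilon)=O(1)$. As in (31), therefore,
$$\alpha(t_2)=\pi n+\hat M-M+O_P(1),$$
with both martingales now stopped at $t_2$. Before $t_2$ we have $\nu\asymp\sqrt{s/s_2}$, so (24) again removes the last harmonic in (33). Hence
$$\langle\hat M-M\rangle=\Big(\frac3\beta-\frac2\beta+o(1)\Big)\log\frac A{s_2}+O_P(1)=\frac2\beta\log n+o_P(\log n),$$
and (11) follows in this case too.

**Note 10. Proof of Theorem 4.** Give each zero of $S$ its own scale $\kappa_j=(|S'(\tau_j)|\varepsilon)^{2/3}$, and cut out the window $-R\kappa_j\le s\le\kappa_j$ around it. In either direction of crossing, the computation leading to (26) shows that $\chi$ has bounded drift and variance over a bounded interval of $x$. So for fixed $R$, each window changes $y$ by $O_P(1)$.

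By Note 6, after a downward window $y$ changes by less than $1/2$ until the next upward window. The probability that this fails is arbitrarily small for large $R$ and small $\varepsilon$.

On the remaining stretches the derivation of (31) applies unchanged. Hence $\pi\big(N-\int f\,dt\big)=M+O_P(1)$, where $M$ is the integral in (31) taken over those stretches. By (24),
$$\langle M\rangle=\frac38\sigma^2\sum_j\frac{\log(1/\kappa_j)}{|S'(\tau_j)|}+O_P(1)=\log\frac1\varepsilon\,\sum_j\frac1{\beta_j}+O_P(1).$$
The martingale central limit theorem gives (12).

---

[1] A. L. Hodgkin and A. F. Huxley, J. Physiol. **117**, 500 (1952).

[2] N. Brenner, O. Agam, W. Bialek and R. de Ruyter van Steveninck, *Universal statistical behavior of neural spike trains*, arXiv:physics/9801026; *Statistical properties of spike trains: universal and stimulus-dependent aspects*, arXiv:physics/9902061.

[3] F. J. Dyson and M. L. Mehta, J. Math. Phys. **4**, 701 (1963).

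[4] G. B. Ermentrout and N. Kopell, SIAM J. Appl. Math. **46**, 233 (1986). For the limiting shape (21) of the phase response, see B. Ermentrout, Neural Comput. **8**, 979 (1996).

[5] B. S. Gutkin and G. B. Ermentrout, Neural Comput. **10**, 1047 (1998); B. Lindner, A. Longtin and A. Bulsara, Neural Comput. **15**, 1761 (2003); N. Brunel and P. E. Latham, Neural Comput. **15**, 2281 (2003).

[6] G. Giacomin, C. Poquet and A. Shapira, J. Differential Equations **264**, 1019 (2018).

[7] N. Berglund and B. Gentz, *Noise-Induced Phenomena in Slow-Fast Dynamical Systems* (Springer, 2006).

[8] B. I. Halperin, Phys. Rev. **139**, A104 (1965). For phase slips as nodes in a slowly driven system without noise, see A. Alexandrov, arXiv:2608.00579.

[9] J. A. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011), arXiv:math/0607331.

[10] B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009), arXiv:0712.2000.

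[11] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); R. Killip, Int. Math. Res. Not. (2008), rnn007; E. Kritchevski, B. Valkó and B. Virág, Commun. Math. Phys. **314**, 775 (2012); F. Nakano, J. Stat. Phys. **156**, 66 (2014).

[12] A. Bloemendal and B. Virág, Probab. Theory Relat. Fields **156**, 795 (2013), arXiv:1011.1877.

[13] H.-G. Kwak, *Operator limits of random matrices: Edge universality and sharp approximations*, arXiv:2610.35808.

[14] T. Assiotis and J. Najnudel, *Moments of C$\beta$E field partition function, Sine$_\beta$ correlations and stochastic zeta*, arXiv:2602.08739.

[15] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

[16] N. Fenichel, Indiana Univ. Math. J. **21**, 193 (1971) and **26**, 81 (1977); M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds* (Springer, 1977). For the saddle-node loop, see L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part II* (World Scientific, 2001), Chapter 12.

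[17] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes* (Springer, 1979), Chapters 5 and 6; N. Ikeda and S. Watanabe, *Stochastic Differential Equations and Diffusion Processes* (North-Holland, 1989), Theorem VI.1.1.
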